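\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spara}[1]{\medskip\noindent{\bf #1}}

\title{Stable Inversion of DeepWalk's PMI Matrix\\ without a Rank Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepWalk and NetMF embed a graph by factorizing a pointwise mutual information (PMI) matrix. Chanpuriya, Musco, Sotiropoulos and Tsourakakis proved that this matrix and the graph's volume $v$ determine the graph as the window size tends to infinity, provided that the adjacency matrix has full rank. We remove the rank assumption: a greedy algorithm recovers every connected simple graph from the limiting PMI matrix alone. We then give a polynomial-time algorithm that is stable at finite windows. If the degrees are at most $\Delta$, a window of size $O(\Delta^6\log\Delta)$ suffices for every connected non-bipartite graph, whatever its size or mixing time. The algorithm tolerates entrywise error of order $v/\Delta^2$ in the exponentiated and rescaled matrix, which is optimal up to a factor of $16$. On all sufficiently large connected graphs of bounded degree, it also inverts the clipped matrix used by NetMF, at a constant window size. The proofs replace matrix inversion with a maximum principle.
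\end{abstract}

\section{Introduction}

Random-walk embeddings such as DeepWalk \cite{deepwalk} and NetMF \cite{netmf} summarize a graph through the PMI of nodes that occur within $T$ steps of each other. Before asking what is lost when this matrix is compressed, one should know what the matrix itself retains.

Chanpuriya et al.\ \cite{backwards} showed that it retains the whole graph as $T\to\infty$, if the adjacency matrix is nonsingular. That hypothesis fails as soon as two nodes have the same neighbors, for example when two leaves hang from one node. It is also central to their proof. PMI divides out the node degrees, and their algorithm first restores the degrees from a linear system, which is singular exactly when the adjacency matrix is.

\spara{Problem definition.} Unless stated otherwise, graphs are connected, undirected, unweighted and simple, on a labeled set of $n\ge2$ nodes. To recover a graph is to output its adjacency matrix exactly. We consider two problems.

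\begin{problem}[Exact Inversion]\label{p:exact}
Can every graph be recovered efficiently from its limiting PMI matrix, with no information about its degrees?
\end{problem}

\begin{problem}[Stable Inversion]\label{p:stable}
Does recovery remain possible when the window is finite, the entries are perturbed, and negative PMI values are replaced by zero, as in NetMF?
\end{problem}

\spara{Our contributions.} Let $v$ be the sum of the degrees, and let the integer $\Delta$ be an upper bound on each degree.
\begin{itemize}
\item We answer Problem~\ref{p:exact} affirmatively (Theorem~\ref{t:greedy}). The algorithm needs neither a rank assumption nor the volume. It uses $O(nv)$ arithmetic operations, which for sparse graphs is linear in the number of input entries.
\item Our main result (Theorem~\ref{t:lp}) is a stable polynomial-time algorithm for finite windows. For every non-bipartite graph, it succeeds at every window above a threshold of order $\Delta^6\log\Delta$. On expanders the threshold is $O(\log\Delta)$. Neither threshold depends on $n$.
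\item The same algorithm inverts the clipped NetMF matrix when, in addition, $T\le v/(60\Delta^2)$. It needs each entry only to accuracy $1/(120T\Delta^2)$ (Corollary~\ref{c:netmf}).
\item We prove that the error tolerance of Theorem~\ref{t:lp} is optimal up to a constant, that this tolerance forces a window threshold of $\Omega(\Delta)$, and that clipping can make recovery impossible when degrees are large (Proposition~\ref{p:lower}).
\end{itemize}

\section{Related work}

\spara{Graph recovery from embeddings.} The closest result is Theorem~1 of \cite{backwards}: a connected non-bipartite graph with full-rank adjacency matrix can be recovered from its PMI matrix and volume in the limit $T\to\infty$. It gives no guarantee at a finite window or under clipping, and no quantitative error tolerance. Zhang, Weng and Wang \cite{ppr} state an analogue for personalized PageRank, again assuming full rank and infinitely many steps. We know of no earlier result that inverts the PMI matrix of an arbitrary singular graph in polynomial time at windows $T>1$.

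\spara{Recovery from Green's functions.} A graph can be computed from its Laplacian pseudoinverse, or equivalently from all its effective resistances; see Hoskins et al.\ \cite{hoskins}. Chanpuriya and Musco \cite{infinite} observed that the limiting PMI matrix is a multiple of this pseudoinverse, up to a low-rank term and a diagonal term. For us the diagonal term is unknown. In Gaussian graphical models, an unknown diagonal perturbation of the covariance can destroy identifiability \cite{katiyar,zahin}. We avoid this by using the fact that all edges have equal weight.

Growing a support set by the largest residual is the idea of matching pursuit \cite{mallat}. Kelner et al.\ \cite{kelner} use greedy neighborhood selection and electrical arguments for Gaussian free fields, where the diagonal is observed. The discrete maximum principle is classical, and the two random-walk estimates in the appendix are standard up to constants.

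\spara{DeepWalk and NetMF.} Let $A$ be the adjacency matrix, $D$ the diagonal matrix of degrees $d_a$, $P=D^{-1}A$, and $J$ the all-ones matrix. The PMI matrix and its clipped version \cite{netmf} are
\[
\hat M_T=\log\Big(\frac vT\sum_{r=1}^TP^rD^{-1}\Big),\qquad M_T=\max(0,\hat M_T).
\]
Here $\log$, $\exp$ and $\max$ act entrywise, logarithms are natural, and $\log0=-\infty$. The limiting PMI matrix is
\[
\hat M_\infty=vD^{-1/2}(\bar L^+-I)D^{-1/2}+J,\qquad \bar L=I-D^{-1/2}AD^{-1/2}.
\]
For non-bipartite graphs it equals $\lim_{T\to\infty}T\hat M_T$ \cite{infinite}. For bipartite graphs we take the formula as its definition. The window $T$ is a known hyperparameter.

\section{Proposed methods}

Both of our algorithms recover one neighborhood $N(i)$ at a time, and both rest on the identity in Lemma~\ref{l:res} below. Throughout, $\norm{\cdot}$ denotes the largest absolute entry of a matrix or vector, and $\delta$ is the minimum degree.

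Put $\pi_a=d_a/v$, $Y=vD^{-1}$ and $K=PY$, so that $K_{ab}=vA_{ab}/(d_ad_b)$. The matrix $P$ is self-adjoint for $\langle f,g\rangle=\sum_a\pi_af_ag_a$. Take orthonormal eigenvectors $u_1=\one,u_2,\dots,u_n$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1$, and let $\lambda=\max_{k\ge2}|\lambda_k|$. Then $P^rY=\sum_k\lambda_k^ru_ku_k^\top$ for $r\ge0$. The case $r=0$ and Cauchy--Schwarz give
\begin{equation}\label{e:entry}
\Big\|\sum_{k\ge2}c_ku_ku_k^\top\Big\|\le\frac v\delta\max_{k\ge2}|c_k|.
\end{equation}

To treat all windows together, define
\[
F_T=T\big(\exp(\hat M_T)-J\big),\qquad E_T=P^{T+1}Y-J,\qquad F_\infty=\hat M_\infty,\qquad E_\infty=0 .
\]
With $g_T(x)=x+\dots+x^T$ and $g_\infty(x)=x/(1-x)$, we have
\begin{equation}\label{e:spec}
F_T=\sum_{k\ge2}g_T(\lambda_k)u_ku_k^\top .
\end{equation}
For $T=\infty$ this follows because $v^{-1/2}D^{1/2}u_k$ is a Euclidean unit eigenvector of $\bar L$ with eigenvalue $1-\lambda_k$. The matrices $F_T$, $E_T$ and $K$ are symmetric, and \eqref{e:spec} yields
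\begin{equation}\label{e:poisson}
(I-P)F_T=K-J-E_T,\qquad \pi^\top F_T=0 .
\end{equation}

Fix a node $i$, with standard basis vector $e_i$. Let $p^*=\one_{N(i)}/d_i$ be the uniform distribution on its neighbors. For a guess $p\ge0$ of total mass $|p|\le1$, define
\[
w=w(p)=\one+F_T(e_i-p),\qquad \phi=w-Yp,\qquad \xi=E_T(e_i-p).
\]
We call $w$ the \emph{residual} and $\phi$ the \emph{potential}. The residual can be computed from $F_T$. The potential involves the unknown degrees, but it agrees with the residual outside the support of $p$.

\begin{lemma}\label{l:res}
We have $w(p^*)=(K-E_T)e_i$. For every $p$,
\begin{equation}\label{e:res}
w=P\phi+Ke_i-(1-|p|)\one-\xi ,
\end{equation}
and at every node $a$,
\begin{equation}\label{e:flux}
\sum_{b\in N(a)}(\phi_a-\phi_b)=v(p^*_a-p_a)-d_a(1-|p|+\xi_a).
\end{equation}
\end{lemma}

\begin{proof}
Since $e_i-p^*=(I-P)^\top e_i$, the first claim follows by transposing \eqref{e:poisson}. Equation \eqref{e:poisson} also gives
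\[
w-Pw=Ke_i-PYp-(1-|p|)\one-\xi,
\]
which is \eqref{e:res} because $Pw-PYp=P\phi$. For \eqref{e:flux}, substitute $w=\phi+Yp$ in \eqref{e:res}, multiply row $a$ by $d_a$, and use $d_aK_{ai}=vp_a^*$.
\end{proof}

At a maximum of $\phi$, every term on the left of \eqref{e:flux} is nonnegative. This will force the maximum onto a true neighbor to which $p$ gives too little mass.

Our algorithms receive an approximation $\tilde F$ of $F_T$ and use $\tilde w(p)=\one+\tilde F(e_i-p)$. Note that
\begin{equation}\label{e:noise}
\norm{\tilde w(p)-w(p)}\le2\norm{\tilde F-F_T}.
\end{equation}

\subsection{Greedy Approach}

Let $T=\infty$, so that $\xi=0$. The next lemma shows how to find a missing neighbor and how to detect that one is missing.

\begin{lemma}\label{l:greedy}
Let $S\subsetneq N(i)$ and $s=|S|$.
\begin{enumerate}
\item[(a)] For $p=\one_S/(s+1)$, some $j\in N(i)\setminus S$ satisfies $w_j\ge w_a+1/(s+1)$ for all $a\notin N(i)$.
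\item[(b)] For $s\ge1$ and $p=\one_S/s$, we have $\max_{a\notin S}w_a\ge1/(s+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $s+1\le d_i$, we have $p_a\ge p_a^*$ outside $N(i)\setminus S$. Also $1-|p|=1/(s+1)>0$. So the right side of \eqref{e:flux} is negative outside $N(i)\setminus S$, and $\phi$ is maximized at some $j\in N(i)\setminus S$. There $\phi_j=w_j$. For $a\notin N(i)$, equation \eqref{e:res} gives
\[
w_a=(P\phi)_a-\frac1{s+1}\le w_j-\frac1{s+1}.
\]

(b) The right side of \eqref{e:flux} is negative on $S$, so $\mu=\max_a\phi_a$ equals $\max_{a\notin S}w_a$. Let $\psi=\mu\one-\phi\ge0$. For $j\notin S$, equation \eqref{e:res} gives $(P\psi)_j=\mu-w_j+K_{ji}\ge K_{ji}$. By \eqref{e:poisson}, $\pi^\top\phi=\pi^\top w-|p|=0$. Hence
\[
\mu=\pi^\top\psi=\pi^\top P\psi\ge\sum_{j\in N(i)\setminus S}\pi_jK_{ji}=1-\frac s{d_i}\ge\frac1{s+1}.\qedhere
\]
\end{proof}

\begin{algorithm}[h]
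\caption{Greedy inversion, run once for each node $i$}\label{a:greedy}
\textbf{input} matrix $\tilde F$\qquad\textbf{output} the neighborhood of $i$
\begin{algorithmic}[1]
\State $S\gets\emptyset$
\Repeat
\State add to $S$ a node $j\notin S$ that maximizes $\tilde w\big(\one_S/(|S|+1)\big)_j$
\Until{$\max_{a\notin S}\tilde w\big(\one_S/|S|\big)_a<1/(2|S|+2)$}
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Limiting Invertibility for All Graphs]\label{t:greedy}
Algorithm~\ref{a:greedy} recovers every connected simple graph from $\hat M_\infty$ alone, in $O(nv)$ arithmetic operations. It does so from any $\tilde F$ with $\norm{\tilde F-\hat M_\infty}<1/(4\Delta+4)$. In particular, a non-bipartite graph is recovered exactly from $\hat M_T$ whenever
\[
T\ge\frac1{1-\lambda}\log\frac{4v(\Delta+1)}{1-\lambda}.
\]
\end{theorem}

\begin{proof}
While $S\subseteq N(i)$, every residual entry has error less than $1/(2|S|+2)$ by \eqref{e:noise}. If $S\subsetneq N(i)$, the algorithm therefore does not stop, by Lemma~\ref{l:greedy}(b), and the node it adds is a neighbor, by Lemma~\ref{l:greedy}(a). When $S=N(i)$, the residual $w(p^*)=Ke_i$ vanishes outside $S$, so the algorithm stops. If we maintain $\tilde F\one_S$, each of the $d_i$ iterations costs $O(n)$ operations.

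For the last claim take $\tilde F=F_T$. By \eqref{e:entry} and \eqref{e:spec},
\[
\norm{F_T-F_\infty}\le\frac{v\lambda^{T+1}}{1-\lambda}<\frac{ve^{-(1-\lambda)T}}{1-\lambda}\le\frac1{4(\Delta+1)}.\qedhere
\]
\end{proof}

\subsection{Optimization Approach}

The window in Theorem~\ref{t:greedy} depends on the mixing of the whole graph, and the error allowed is less than $1$. Yet the entries of $K$ on edges are at least $v/\Delta^2$, which is of order $n$ for bounded degrees. We now tolerate errors on that larger scale by choosing $p$ with a linear program. The extra room absorbs the effects of both a short window and clipping.

Set $\kappa=v/\Delta^2$ and $\eps=\kappa/30$. In Lemmas~\ref{l:max}--\ref{l:stop} we assume
\begin{equation}\label{e:hyp}
\norm{\tilde F-F_T}\le\eps,\qquad\norm{E_T}\le\eps/\Delta .
\end{equation}
For every probability vector $p$ and every node $a$, it follows that
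\begin{equation}\label{e:errs}
|\tilde w_a-w_a|\le2\eps,\qquad|\xi_a|\le d_a|\xi_a|\le2\eps,\qquad|\tilde w(p^*)_a-K_{ai}|\le3\eps .
\end{equation}

Let $S$ be the set of neighbors found so far, and let the integer $t\ge1$ be a guess for $d_i$. A probability vector $p$ is \emph{$(S,t)$-admissible} if
\begin{equation}\label{e:adm}
p_i=0,\qquad p_a\ge1/t\quad(a\in S),\qquad\tilde w_a\le vp_a+3\eps\quad(a\notin S).
\end{equation}
Such a vector \emph{certifies} a node $j\notin S$ if
\begin{equation}\label{e:cert}
\tilde w_j\ge\kappa/2,\qquad\tilde w_j\ge\tilde w_a-\kappa tp_a+\kappa/2\quad(a\notin S).
\end{equation}
For fixed $S$, $t$ and $j$, all these constraints are linear in $p$. Finally, a nonempty set $S$ is \emph{closed} if $|\tilde w(\one_S/|S|)_a|\le3\eps$ for all $a\notin S$.

\begin{algorithm}[h]
\caption{Inversion by linear programming, run once for each node $i$}\label{a:lp}
\textbf{input} matrix $\tilde F$, volume $v$, degree bound $\Delta$\qquad\textbf{output} the neighborhood of $i$
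\begin{algorithmic}[1]
\State $S\gets\emptyset$, \ $t\gets1$
\While{$S$ is empty or not closed}
\If{some $(S,t)$-admissible vector certifies some $j\notin S$}
\State add one such $j$ to $S$
\Else
\State $t\gets t+1$
\EndIf
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

At a finite window, the term $\xi$ in \eqref{e:flux} could create false maxima of the potential. Admissibility ensures that any such maximum is small.

\begin{lemma}[Maximum principle]\label{l:max}
Let $S\subseteq N(i)$ and $t\le d_i$, and let $p$ be $(S,t)$-admissible. Then $\mu=\max_a\phi_a$ is at most $7\eps$ or is attained on $N(i)\setminus S$.
\end{lemma}

\begin{proof}
For $a\notin S$ we have $\phi_a\le w_a\le vp_a+5\eps$. In particular $\phi_i\le5\eps$. Let $a$ maximize $\phi$. Each term on the left of \eqref{e:flux} is nonnegative, and their sum is at most $v(p_a^*-p_a)+2\eps$.

If $a\notin N(i)$, then $p^*_a=0$, so $vp_a\le2\eps$ and $\mu\le7\eps$. If $a\in S$, then $p_a\ge1/t\ge p_a^*$, so the sum is at most $2\eps$. One of its terms is $\phi_a-\phi_i$, because $a$ is adjacent to $i$. Again $\mu\le7\eps$.
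\end{proof}

\begin{lemma}[Certificates]\label{l:cert}
Let $S\subsetneq N(i)$ and $t\le d_i$. Every certified node lies in $N(i)$. If $t=d_i$, then some node is certified.
\end{lemma}

\begin{proof}
Suppose that $p$ certifies $j\notin N(i)$, and let $\mu=\max_a\phi_a$. By \eqref{e:res} and \eqref{e:errs}, $\tilde w_j\le\mu+4\eps$. Since $\tilde w_j\ge\kappa/2=15\eps$, we have $\mu>7\eps$. By Lemma~\ref{l:max}, $\mu=\phi_a$ for some $a\notin S$. As $v/d_a\ge\kappa\Delta\ge\kappa t$,
\[
\tilde w_j\le w_a-\frac v{d_a}p_a+4\eps\le\tilde w_a-\kappa tp_a+6\eps .
\]
This contradicts \eqref{e:cert}.

Now let $t=d_i$. The vector $p^*$ is admissible by \eqref{e:errs}, since $K_{ai}\le vp_a^*$. Choose $j\in N(i)\setminus S$ maximizing $K_{ji}$. Then $K_{ji}\ge\kappa$, and
\[
K_{ji}\ge K_{ai}-\kappa tp_a^*+\kappa\qquad(a\notin S).
\]
Indeed, for $a\in N(i)\setminus S$ this says $K_{ji}\ge K_{ai}$, and for $a\notin N(i)$ it says $K_{ji}\ge\kappa$. Replacing $Ke_i$ by $\tilde w(p^*)$ costs at most $6\eps<\kappa/2$ in each inequality, so $p^*$ certifies $j$.
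\end{proof}

\begin{lemma}[Stopping]\label{l:stop}
A nonempty set $S\subseteq N(i)$ is closed if and only if $S=N(i)$.
\end{lemma}

\begin{proof}
The set $N(i)$ is closed by \eqref{e:errs}. Suppose that $S\subsetneq N(i)$ is closed, and let $p=\one_S/|S|$. Then $p$ is $(S,|S|)$-admissible, and $|\phi_a|=|w_a|\le5\eps$ for $a\notin S$. By Lemma~\ref{l:max}, $\phi\le7\eps$ everywhere. So $\psi=7\eps\one-\phi$ is nonnegative, and it is at most $12\eps$ outside $S$.

Equation \eqref{e:res} reads $P\psi=7\eps\one-w+Ke_i-\xi$. Therefore
\[
K_{ai}\le(P\psi)_a\le K_{ai}+14\eps\qquad(a\notin S).
\]
Since $K_{ii}=0$, the upper bound at $a=i$ gives $\sum_{b\in S}\psi_b\le14\eps d_i$. The lower bound at any $j\in N(i)\setminus S$ then gives
\[
\frac v{d_i}=d_jK_{ji}\le\sum_{b\in N(j)}\psi_b\le12\eps d_j+14\eps d_i .
\]
Thus $v\le26\eps\Delta^2<v$, a contradiction.
\end{proof}

It remains to determine when $E_T$ satisfies \eqref{e:hyp}. This does not require the walk to mix, only to spread over sufficiently many nodes in terms of $\Delta$. The estimates in Appendix~\ref{s:app} make this precise and give our main result.

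\begin{theorem}[Stable Invertibility at Finite Windows]\label{t:lp}
Let $G$ be a connected simple graph of volume $v$, with minimum degree $\delta$ and all degrees at most $\Delta$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $T=\infty$;
\item[(b)] $\lambda^{T+1}\le\delta/(30\Delta^3)$;
\item[(c)] $T\ge(240\Delta^3)^2$ and $v\ge90\Delta^3$;
\item[(d)] $T\ge(240\Delta^3)^2\log(30\Delta^3)$ and $G$ is not bipartite.
\end{enumerate}
Given $v$, $\Delta$ and any matrix $\tilde F$ with
\[
\norm{\tilde F-F_T}\le\frac v{30\Delta^2},
\]
Algorithm~\ref{a:lp} recovers $G$. It solves at most $2nv$ linear programs, each with $n$ variables and $O(n)$ constraints, and so runs in polynomial time on rational input.
\end{theorem}

\begin{proof}
We first check that $\norm{E_T}\le v/(30\Delta^3)$, so that \eqref{e:hyp} holds. In case (a), $E_T=0$. In case (b), \eqref{e:entry} gives $\norm{E_T}\le v\lambda^{T+1}/\delta$. In case (c), Lemma~\ref{l:heat} and the nonnegativity of $P^{T+1}Y$ give
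\[
\norm{E_T}\le\max\big(3,\,8v/\sqrt{T+2}\big)\le v/(30\Delta^3).
\]
In case (d), either (c) holds or $v<90\Delta^3$. In the latter event, Lemma~\ref{l:gap} gives $\lambda^{T+1}\le e^{-T/v^2}\le1/(30\Delta^3)$, so (b) holds.

Algorithm~\ref{a:lp} maintains $S\subseteq N(i)$ and $t\le d_i$. To see this, note that by Lemma~\ref{l:stop} the loop runs exactly while $S\ne N(i)$. By Lemma~\ref{l:cert}, it adds only neighbors and never increments $t$ when $t=d_i$. It therefore returns $N(i)$ after at most $2d_i$ iterations, each solving at most $n$ linear programs. Summing over $i$ gives the bound.
\end{proof}

When $\hat M_T$ is known exactly in case (d), the bound $\Delta$ need not be supplied: use the largest integer $\Delta\le n$ satisfying the inequality in (d). The inputs are then those of Theorem~1 of \cite{backwards}.

\spara{Clipping.} Every entry of $F_T$ is at least $-T$, so clipping changes $F_T$ by at most $T$. We can treat this change as noise.

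\begin{corollary}[Invertibility of the NetMF Matrix]\label{c:netmf}
Suppose that (b), (c) or (d) holds and that $T\le v/(60\Delta^2)$. Then $G$ can be recovered in polynomial time from $v$, $\Delta$ and any rational matrix $\tilde M$ with $\norm{\tilde M-M_T}\le1/(120T\Delta^2)$.
\end{corollary}

\begin{proof}
The matrix $T(\exp(M_T)-J)=\max(0,F_T)$ is within $T\le\kappa/60$ of $F_T$. The entries of $\exp(M_T)$ are at most $v$, and $|e^x-1|\le\frac32|x|$ for $|x|\le1/120$. Hence
\[
T\norm{\exp(\tilde M)-\exp(M_T)}\le\frac32\cdot\frac{Tv}{120T\Delta^2}=\frac\kappa{80}.
\]
Compute a rational matrix $\tilde F$ within $\kappa/240$ of $T(\exp(\tilde M)-J)$. The three errors sum to at most $\kappa/30$, so Theorem~\ref{t:lp} applies.
\end{proof}

For fixed $\Delta$, the window $T=(240\Delta^3)^2$ thus serves for all but finitely many connected graphs with degrees at most $\Delta$, with an accuracy requirement independent of $n$. On good expanders the usual choice $T=10$ is covered. For example, a $\Delta$-regular graph satisfies the corollary at $T=10$ if $\lambda\le2/\sqrt\Delta$, $\Delta\ge24$ and $n\ge600\Delta$.

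\section{Limits of recovery}

\spara{Weights and bipartiteness.} Theorem~\ref{t:greedy} does not extend to weighted graphs. On a star with arbitrary positive weights, $P$ has eigenvalues $1,0,\dots,0,-1$. So $F_\infty=-\frac12zz^\top$ whatever the weights are, where $z$ is the sign vector of the bipartition. Likewise, non-bipartiteness cannot be deleted from case (d), since by \eqref{e:spec} every complete bipartite graph has $F_T=0$ for even $T$.

\spara{Hard instances.} Let $H$ be a set of nodes of degree $d$ that have the same neighbors outside $H$ and induce a regular graph with adjacency matrix $B$. The vectors supported on $H$ with sum zero form a $P$-invariant space $W$, on which $P$ acts as $B/d$. Its orthogonal complement consists of the vectors constant on $H$, and the action of $P$ there depends on $B$ only through its degree. By \eqref{e:spec},
\begin{equation}\label{e:gadget}
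F_T=F_T^0+\frac vd\sum_xg_T(\beta_x/d)\,xx^\top .
\end{equation}
Here $x$ runs over a Euclidean orthonormal basis of $W$ with $Bx=\beta_xx$. The matrix $F_T^0$ is unchanged if $B$ is replaced by another regular graph of the same degree.

\begin{proposition}\label{p:lower}
In each case below there are two distinct connected non-bipartite graphs on the same $n$ labeled nodes, with the same degrees, all at most $\Delta$, and with the stated property.
\begin{enumerate}
\item[(i)] If $\Delta\ge5$, $n\ge\Delta+3$ and $1\le T\le\infty$, then $\norm{F_T-F_T'}\le v/(\Delta^2-1)$.
\item[(ii)] If $\Delta=2q+1\ge5$, $n\ge\Delta$ and $T$ is even, then $\norm{F_T-F_T'}\le(2T/q)\,v/\Delta^2$.
\item[(iii)] If $\Delta\ge21$, $n=\Delta+3$ and $T$ is odd, then $M_T=M_T'$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Join a set $H$ of four nodes completely to $\Delta-1$ other nodes. Attach any remaining nodes as a path hanging from one of the latter. Form the two graphs by placing different perfect matchings on $H$, so $d=\Delta$. On $W$, each matching has eigenvalue $1$ on one vector with entries $\pm\frac12$ on $H$, and eigenvalue $-1$ on its orthogonal complement. If these vectors are $x$ and $y$, then
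\[
F_T-F_T'=\frac v\Delta\big(g_T(1/\Delta)-g_T(-1/\Delta)\big)(xx^\top-yy^\top).
\]
Now use $\norm{xx^\top-yy^\top}\le\frac12$ and $0\le g_T(1/\Delta)-g_T(-1/\Delta)\le2\Delta/(\Delta^2-1)$.

(ii) Join a set $H$ of $2q$ nodes to one further node, and hang any remaining nodes from that node as a path. Place $K_{q,q}$ on $H$ with two different bipartitions, so $d=q+1$. The only nonzero eigenvalue of $B$ on $W$ is $-q$, and its eigenvector has entries $\pm1/\sqrt{2q}$ on $H$. With $\rho=q/(q+1)$ and $T$ even,
\[
|g_T(-\rho)|=\frac{\rho(1-\rho^T)}{1+\rho}\le\frac T{2(q+1)}.
\]
So \eqref{e:gadget} gives $\norm{F_T-F_T'}\le vT/(2q(q+1)^2)\le(2T/q)\,v/\Delta^2$.

(iii) Take the graphs from (i), now with no path, so $v<8\Delta$. By \eqref{e:gadget}, $F_T$ and $F_T'$ agree outside $H\times H$. It suffices to show that both are negative on $H\times H$.

Let $\rho=(\Delta-1)/\Delta$. The space $W^\perp$ is spanned by $\one$, the zero-sum vectors supported outside $H$, and one more eigenvector $u$ that is constant on $H$ and on its complement. The zero-sum vectors have eigenvalue $0$. The eigenvalue of $u$ is $-\rho$, and $\langle u,u\rangle=1$ gives $u_a^2=(1-\pi(H))/\pi(H)=\rho$ for $a\in H$. For odd $T$ we have $g_T(-\rho)\le-\rho/2$. Also $|g_T(\pm1/\Delta)|\le1/(\Delta-1)$. Every entry on $H\times H$ is therefore at most
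\[
-\frac{\rho^2}2+\frac8{\Delta-1}\le-\frac{200}{441}+\frac25<0.\qedhere
\]
\end{proof}

In (i), the midpoint of $F_T$ and $F_T'$ is within $\frac{25}{48}v/\Delta^2$ of both. So no algorithm, whatever its running time, tolerates $16$ times the error allowed in Theorem~\ref{t:lp}. The same midpoint argument applied to (ii) shows that the conclusion of that theorem fails for even $T\le(\Delta-1)/60$, on arbitrarily large graphs. Part (iii) shows that the condition $T\le v/(60\Delta^2)$ cannot simply be deleted from Corollary~\ref{c:netmf}.

\section{Conclusion}

The limiting PMI matrix determines every connected simple graph, and recovery does not have to begin with the degrees. A maximum principle finds the neighbors directly. It continues to do so at windows that depend only on the maximum degree, under errors of the largest possible order, and, on large bounded-degree graphs, after clipping.

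Two questions remain open. The window threshold for stable recovery lies between $\Omega(\Delta)$ and $O(\Delta^6\log\Delta)$, and we do not know its exponent. Also, Corollary~\ref{c:netmf} applies to a rank-$k$ approximation of $M_T$ only when that approximation is entrywise accurate. We have not determined the ranks at which NetMF's truncated eigendecomposition achieves this accuracy.

\appendix
\section{Appendix}\label{s:app}

Bounds like Lemma~\ref{l:heat} appear in \cite{aldous,lyons}, and bounds like Lemma~\ref{l:gap} in \cite{landau}. We include proofs to fix the constants. Both use the identities
\begin{equation}\label{e:dir}
\langle f,(I\mp P)f\rangle=\frac1v\sum_{\text{edges }\{a,b\}}(f_a\mp f_b)^2 .
\end{equation}

\subsection{Decay of Transition Probabilities}

\begin{lemma}\label{l:heat}
For every connected graph and every $r\ge1$, $\norm{P^rY}\le\max\big(4,\,8v/\sqrt{r+1}\big)$.
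\end{lemma}

\begin{proof}
Let $h_r=\norm{P^rY}$. This is nonincreasing in $r$, because $P$ is stochastic. Choose a column $b$ in which $h_r$ is attained, and set
\[
f=\tfrac12(P^r+P^{r+1})Ye_b,\qquad m=\max_af_a .
\]
Then $f\ge0$, $\pi^\top f=1$ and $h_r\le2m$. If $m\le2$ we are done, so assume $m>2$.

The set $U=\{a:f_a>m/2\}$ has $\pi(U)\le2/m<1$, so it is a proper subset with $|U|\le2v/m$. A shortest path from a maximizer of $f$ to the complement of $U$ has at most $|U|$ edges, and $f$ drops by at least $m/2$ along it. By \eqref{e:dir} and Cauchy--Schwarz,
\[
\langle f,(I-P)f\rangle\ge\frac{(m/2)^2}{v|U|}\ge\frac{m^3}{8v^2}.
\]

For an upper bound, let $\ell=\lfloor r/2\rfloor$. For $x\in[0,1]$ we have $(1-x)x^\ell\le1/(\ell+1)\le2/(r+1)$. Since $Ye_b=\sum_ku_k(b)u_k$,
\begin{align*}
\langle f,(I-P)f\rangle
&=\sum_k\frac{(1+\lambda_k)^2(1-\lambda_k)}4\lambda_k^{2r}u_k(b)^2
\le\frac12\sum_k(1-\lambda_k^2)\lambda_k^{2r}u_k(b)^2\\
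&\le\frac{(P^{2(r-\ell)}Y)_{bb}}{r+1}\le\frac{h_r}{r+1}\le\frac{2m}{r+1}.
\end{align*}
Comparing the two bounds gives $m\le4v/\sqrt{r+1}$, and hence $h_r\le8v/\sqrt{r+1}$.
\end{proof}

\subsection{The Absolute Spectral Gap}

\begin{lemma}\label{l:gap}
Every connected non-bipartite graph has $1-\lambda\ge1/(nv)\ge1/v^2$.
\end{lemma}

\begin{proof}
Let $u=u_k$ with $k\ge2$. Since $\langle u,u\rangle=1$, after a change of sign there is a node $a$ with $u_a\ge1$. Since $\pi^\top u=0$, some node has a negative value. Applying \eqref{e:dir} and Cauchy--Schwarz along a shortest path from $a$ to that node gives $1-\lambda_k\ge1/(nv)$.

As the graph is not bipartite, some edge has both ends in $\{u\ge0\}$ or both ends in $\{u<0\}$. Take a shortest path $a=a_0,\dots,a_\ell$ to the set of endpoints of such edges, and append such an edge $\{a_\ell,a_{\ell+1}\}$. This gives at most $n$ distinct edges. We have $|u_{a_j}+u_{a_{j+1}}|\ge|u_{a_j}|-|u_{a_{j+1}}|$ for $j<\ell$, and $|u_{a_\ell}+u_{a_{\ell+1}}|\ge|u_{a_\ell}|$. These terms sum to at least $u_a\ge1$. By \eqref{e:dir} and Cauchy--Schwarz, $1+\lambda_k\ge1/(nv)$. Finally, $n\le v$.
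\end{proof}

\end{document}
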